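# Sharp Stability of the Multipliers of Higher-order State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the measure associated with a state constraint depends on a perturbation parameter. We consider nonlinear optimal control problems with finitely many regular state constraints of a common order $q\ge2$, inactive at the initial time. The reference control is continuous, the strengthened Legendre–Clebsch condition and a second-order sufficient condition hold, and the contact sets are arbitrary. We prove that the multiplier is Hölder continuous with exponent $1/(q-1)$ in the Kantorovich–Rubinstein norm, hence Lipschitz continuous for second-order constraints, and that the optimal control is Lipschitz continuous in $W^{1,1}$. For every $q$, a linear-quadratic example shows that the exponent cannot be raised, and that $W^{1,1}$ cannot be replaced by $W^{1,s}$ with $s>1$. For $C^\infty$ data, the multipliers also converge in total variation away from the atoms of the reference multiplier.

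**Key-words:** Optimal control, higher-order state constraint, stability analysis, Lagrange multiplier, Kantorovich–Rubinstein norm, bounded variation.

## 1 Introduction

The subject of this paper is the Lagrange multiplier of a pure state constraint, and its dependence on the data of a nonlinear optimal control problem. This multiplier is a measure. It gives the price of a displacement of the constraint, and in mechanical problems it is the reaction of the obstacle.

For first-order constraints, Lipschitz stability in $L^2$ of the control and of a primitive of the measure is due to Malanowski [12, 13] and to Dontchev and Hager [6]. For second-order constraints, Hermant [10] integrates the measure twice. She proves, for an arbitrary contact set, that the control and this second primitive are Lipschitz continuous in $L^2$ and $2/3$-Hölder continuous in $L^\infty$. For the measure itself she obtains weak-* continuity, and points out that continuity in total variation fails. Interpolating her estimate gives the Hölder exponent $1/2$ in the Kantorovich–Rubinstein norm, and its analogue of order $q$ gives $1/q$. The shooting approach [14, 3] gives more, but it requires finitely many nondegenerate junctions, whereas contact points may accumulate when $q\ge3$ [18].

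We ask how far the measure itself can move. Our main result is that, for regular constraints of a common order $q\ge2$ and under hypotheses which reduce to those of [10] for one second-order constraint, the optimal exponent is $1/(q-1)$. In the setting of [10], the multiplier is therefore Lipschitz continuous in the transport distance. We also find the optimal exponents for its first $q-1$ primitives in every $L^s$ norm, and we prove that the control is Lipschitz continuous in $W^{1,1}$. For $C^\infty$ data, we show that total variation convergence can fail only at the atoms of the reference multiplier.

A Lipschitz estimate in $L^\infty$ is an intermediate step, but by itself it still gives only the exponent $1/q$. The gain comes from summing the oscillations of the difference of two solutions. These decay geometrically, at a rate independent of the location of the contact points.

The closest linear results concern the $L^2$ projector onto splines. Shadrin [19] bounded its $L^\infty$ norm independently of the knots, and Passenbrunner and Shadrin [17] derived the geometric decay of its kernel. Crouzeix and Thomée [5] studied $W^{1,s}$ stability of finite element projections. Lebair and Shen [11] applied [19] to shape-constrained splines. We do not use these results, since we need nonlinear estimates for coupled constraints with unrelated contact sets. Our weighted energy inequality is in the spirit of Maz'ya's weighted positivity [16], and the interaction between the constraints resembles the iterated projections of [8].

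In section 2 we introduce the problem, and in section 3 we establish stability in $L^2$. The main results are stated in section 4. Section 5 contains the estimate for a model problem on which the first of them rests. Sections 6 to 8 give the proofs, and section 7 includes the example. Section 9 contains some remarks.

## 2 Preliminaries

For $\mu$ near a point $\bar\mu$ of a Banach space, consider the problem

$$(\mathcal P^\mu)\qquad \min_{u\in L^\infty(0,T;\mathbb R^m)}\ \int_0^T\ell^\mu(u,y)\,dt+\phi^\mu(y(T))$$

$$\text{subject to}\quad \dot y=f^\mu(u,y),\quad y(0)=y_0^\mu,\quad g_i^\mu(y(t))\le0\ \text{ on }[0,T],\ i=1,\dots,r.$$

The superscript is omitted when it is $\bar\mu$ or is clear from the context. Put $g^{(0)}:=g$ and $g^{(j)}:=g^{(j-1)}_yf$. Fix $q\ge2$.

**(A0)** Jointly in their arguments and $\mu$, the maps $\ell,\phi,y_0$ are $C^2$, $f$ is $C^{q+1}$ and $g$ is $C^{q+2}$, with locally Lipschitz derivatives of top order. For every $\mu$, the maps $g^{(1)},\dots,g^{(q-1)}$ do not depend on $u$.

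**(A1)** At $\bar\mu$, we have $g_i(y_0)<0$ for all $i$.

We only consider controls uniformly close to a reference control, so the state is well defined. We denote the cost by $J^\mu(u)$ and the function $g^\mu(y(\cdot))$ by $G^\mu(u)$.

**Notation.** The norms of $L^s$ and $W^{j,s}$ are $\|\cdot\|_s$ and $\|\cdot\|_{j,s}$. We set $B_R(t):=[t-R,t+R]$ and $B_R:=B_R(0)$. The mean value on $B$ is $\operatorname{avg}_B$, the variation on $B$ is $\operatorname{Var}(\cdot\,;B)$, and $D^j$ is the distributional time derivative. The Kantorovich–Rubinstein norm of a measure on $[0,T]$ is
$$\|\lambda\|_{KR}:=\sup\Big\{\int\zeta\cdot d\lambda:\ \|\zeta\|_\infty\le1,\ \|\dot\zeta\|_\infty\le1\Big\}.$$
For nonnegative scalar measures of equal mass, the associated distance is equivalent to the Wasserstein distance $W_1$.

### 2.1 Optimality conditions

Let $L^\mu(u,\eta):=J^\mu(u)+\langle d\eta,G^\mu(u)\rangle$. A feasible control $u$ is *stationary*, with multiplier $d\eta=(d\eta_1,\dots,d\eta_r)\ge0$, if $D_uL^\mu(u,\eta)=0$ and each $d\eta_i$ is supported in $\{G_i^\mu(u)=0\}$.

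As in [15, 10], we introduce the alternative multipliers
$$\eta^j(t):=\int_{s>t}\frac{(s-t)^{j-1}}{(j-1)!}\,d\eta(s),\qquad t\in\mathbb R,\quad j=1,\dots,q. \tag{2.1}$$
Thus $\dot\eta^j=-\eta^{j-1}$ for $j\ge2$, and $(-1)^qD^q\eta^q=d\eta$. For measures supported in $[a,T]$ with $a>0$ fixed, integration by parts shows that
$$\|d\eta-d\eta'\|_{KR}\ \text{ and }\ \|\eta^1-\eta'^1\|_{L^1(0,T)}\ \text{ are equivalent.}\tag{2.2}$$

By Taylor's formula, $L$ differs from $J+\int_0^T\eta^q\cdot g^{(q)}(u,y)\,dt$ by a term independent of $u$. Set $\tilde H(u,y,p,e):=\ell+pf+e\cdot g^{(q)}$. Then $D_uL=\tilde H_u(u,y,p,\eta^q)$, where
$$-\dot p=\tilde H_y(u,y,p,\eta^q),\qquad p(T)=\phi_y(y(T)).\tag{2.3}$$

### 2.2 Assumptions

Let $\bar u$ be a stationary point of $(\mathcal P^{\bar\mu})$, with associated $\bar y,\bar p,d\bar\eta$. Let $I(t):=\{i:g_i(\bar y(t))=0\}$.

**(A2)** The control $\bar u$ is continuous. For each $t$, the gradients $g^{(q)}_{i,u}(\bar u(t),\bar y(t))$, $i\in I(t)$, are linearly independent.

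**(A3)** The matrix $\tilde H_{uu}(\bar u,\bar y,\bar p,\bar\eta^q)$ is uniformly positive definite on $[0,T]$.

Condition (A3) is the usual strengthened Legendre–Clebsch condition [10, (2.26)]. The next lemma is a uniform version of a surjectivity result from [4].

**Lemma 2.1.** *Assume (A0)–(A2). The contact sets of $\bar u$ have neighborhoods $\Omega_i\subset[a,T]$, with $a>0$, such that the following holds for $(u,\mu)$ close to $(\bar u,\bar\mu)$ and $s\in\{2,\infty\}$. For each $\zeta\in W^{q,s}$ there is $v$ such that $DG_i^\mu(u)v=\zeta_i$ on $\Omega_i$ for all $i$, and $\|v\|_s\le C\|\zeta\|_{q,s}$.*

*Proof.* Divide $[0,T]$ into intervals $[t_k,t_{k+1}]$ of a small length $2\varepsilon$. Choose index sets $I_k$, with $I_0=\emptyset$, whose gradients are independent on the $k$-th interval and which contain all the constraints active within distance $2\varepsilon$ of it. Let $\Omega_i$ be the $\varepsilon$-neighborhood of the $i$-th contact set.

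We have $(DG\,v)^{(q)}=g^{(q)}_uv+g^{(q)}_yz_v$, where $z_v$ is the linearized state. On each interval in turn, a linear feedback therefore imposes $DG_iv=\zeta_i+\chi\pi_i$ for $i\in I_k$. Here $\pi_i$ is the Taylor polynomial of degree $q-1$ of $DG_iv-\zeta_i$ at $t_k$, and $\chi$ is a cutoff equal to $1$ near $t_k$ and to $0$ after $t_k+\varepsilon$. If $[t_k,t_k+\varepsilon]$ meets $\Omega_i$, then $i\in I_{k-1}$, and so $\pi_i=0$. Gronwall's lemma gives the bound. □

## 3 The second-order condition and stability in $L^2$

For $v\in L^2$, let
$$\mathcal Q(v):=\int_0^TD^2_{(u,y)}\tilde H(\bar u,\bar y,\bar p,\bar\eta^q)(v,z_v)^2dt+\phi_{yy}(\bar y(T))(z_v(T))^2 .$$
This is the Hessian of the Lagrangian. We use condition (3.6) of [10]:

**(A4)** $\mathcal Q(v)>0$ for every $v\ne0$ such that $DG_i(\bar u)v=0$ on $\operatorname{supp}(d\bar\eta_i)$ for all $i$.

By (A3), $\mathcal Q$ is the sum of a coercive form and a weakly continuous form. Hence (A4) excludes the following situation:
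$$\|v_n\|_2=1,\quad v_n\rightharpoonup v,\quad \mathcal Q(v_n)\le o(1),\quad DG_i(\bar u)v=0\text{ on }\operatorname{supp}(d\bar\eta_i)\ \text{for all }i.\tag{3.1}$$

The next result is proved in [10] for $q=2$ and $r=1$, and its extension is indicated there. We give a proof for completeness.

**Proposition 3.1.** *Assume (A0)–(A4). For $\mu$ near $\bar\mu$, problem $(\mathcal P^\mu)$ has exactly one stationary point $u^\mu$ in a fixed $L^\infty$-neighborhood of $\bar u$, and it is a local solution. Its multiplier $d\eta^\mu$ is unique, has uniformly bounded mass, and is supported in $[a,T]$. As $\mu\to\bar\mu$, we have $u^\mu\to\bar u$ uniformly and $d\eta^\mu\to d\bar\eta$ weakly-\*. Moreover,*
$$\|u^\mu-u^{\mu'}\|_2+\|\eta^{q,\mu}-\eta^{q,\mu'}\|_2\le C\|\mu-\mu'\|.\tag{3.2}$$

*Proof.* Let $U_\delta:=\{u:\|u-\bar u\|_\infty\le\delta\}$. By Gronwall's lemma, the derivatives $DJ^\mu(u)\in L^2$ and $DG^\mu(u)\in\mathcal L(L^2,C[0,T])$ are Lipschitz functions of $(u,\mu)$ for the $L^2$ norm on $U_\delta$. Fix $\hat v\in L^\infty$ with $DG_i(\bar u)\hat v=-1$ on $\Omega_i$.

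*Step 1: The estimate.* Let $(u,\mu)$ and $(u',\mu')$ be stationary and close to $(\bar u,\bar\mu)$. Their multipliers are supported in the sets $\Omega_i$, and testing with $\hat v$ bounds their masses. We have
$$DG^\mu(u)^\top(d\eta-d\eta')+D_uL^\mu(u,\eta')-D_uL^{\mu'}(u',\eta')=0.\tag{3.3}$$
By Lemma 2.1 and (2.1),
$$\|\eta^q-\eta'^q\|_2\le C\|d\eta-d\eta'\|_{(H^q)^*}\le C(\|u-u'\|_2+\|\mu-\mu'\|).\tag{3.4}$$
This gives uniqueness and weak-* continuity of the multipliers. Since the functions $\eta^q$ are equi-Lipschitz, they converge uniformly.

Suppose that $\|u-u'\|_2\le C\|\mu-\mu'\|$ fails in every neighborhood. Then there are sequences tending to $(\bar u,\bar\mu)$ such that $\sigma_n:=\|u_n-u_n'\|_2>0$ and $\|\mu_n-\mu'_n\|=o(\sigma_n)$. We may assume that $v_n:=(u_n-u_n')/\sigma_n\rightharpoonup v$.

Put $x_n:=G^{\mu_n}(u_n)-G^{\mu_n'}(u_n')$. By complementarity, $x_{n,i}\ge0$ on $\operatorname{supp}(d\eta_{n,i})$ and $x_{n,i}\le0$ on $\operatorname{supp}(d\eta'_{n,i})$. Also, $x_n=\sigma_nDG^{\mu_n}(u_n)v_n+o(\sigma_n)$ in $H^q$. Testing (3.3) with $v_n$ and using (3.4), we obtain $\mathcal Q(v_n)\le o(1)$.

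Next, $x_n/\sigma_n\to DG(\bar u)v$ uniformly. By weak-* convergence, each point of $\operatorname{supp}(d\bar\eta_i)$ is a limit of points of either of the two supports above. We thus reach (3.1), a contradiction.

*Step 2: Quadratic growth.* For small $\delta$, the feasible controls in $U_{2\delta}$ satisfy $J(u)\ge J(\bar u)+c\|u-\bar u\|_2^2$. Otherwise, take a violating sequence and put $\sigma_n:=\|u_n-\bar u\|_2$ and $v_n:=(u_n-\bar u)/\sigma_n\rightharpoonup v$. Expanding $L$ gives
$$\tfrac12\mathcal Q(v_n)-\sigma_n^{-2}\langle d\bar\eta,G(u_n)\rangle\le o(1).$$
Hence $\mathcal Q(v_n)\le o(1)$ and $\langle d\bar\eta,DG(\bar u)v\rangle=0$. Since $DG_i(\bar u)v\le0$ on the $i$-th contact set, we again reach (3.1).

*Step 3: Existence.* Fix $\delta$ small. If $u\in U_\delta$ is feasible for one of the parameters $\mu,\bar\mu$, then $u+C\|\mu-\bar\mu\|\hat v$ is feasible for the other. So the set $F^\mu$ of feasible controls in $U_\delta$ is nonempty, and it is complete in $L^2$.

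Ekeland's principle [7] gives a $1/k$-minimizer $u_k$ of $J^\mu$ on $F^\mu$ which minimizes $J^\mu+k^{-1}\|\cdot-u_k\|_2$ there. By Step 2, $u_k\to\bar u$ in $L^2$ as $(\mu,k)\to(\bar\mu,\infty)$. For a fixed small $s>0$, the control $\bar u+s\hat v$ is therefore a uniform Slater point of the constraint linearized at $u_k$. The multiplier rule gives complementary multipliers $d\eta_k$ of bounded mass, and functions $e_k$ with $\|e_k\|_2\le1/k$, such that for a.a. $t$
$$\big(\tilde H_u(u_k,y_k,p_k,\eta_k^q)+e_k\big)(t)\,(u-u_k(t))\ge0\quad\text{whenever }|u-\bar u(t)|\le\delta .$$

Every weak-* cluster point of $d\eta_k$ as $(\mu,k)\to(\bar\mu,\infty)$ is a multiplier of $\bar u$. So $(y_k,p_k,\eta^q_k)$ tends uniformly to its reference value. By (A3), the variational inequality then determines $u_k(t)$ as a Lipschitz function of $(y_k,p_k,\eta_k^q,e_k)(t)$ and $\mu$.

Now fix $\mu$ near $\bar\mu$. Along a subsequence, $d\eta_k$ converges weakly-* and $(y_k,p_k,\eta_k^q)$ converges uniformly. Hence $u_k$ converges in $L^2$. Its limit $u^\mu$ minimizes $J^\mu$ on $F^\mu$ and satisfies the variational inequality without the term $e_k$. It follows that $u^\mu\to\bar u$ uniformly as $\mu\to\bar\mu$. The bound $\delta$ is therefore inactive, and $u^\mu$ is stationary. □

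## 4 Stability of the multiplier

Our main result is the following theorem, proved in section 6.

**Theorem 4.1.** *Assume (A0)–(A4). There is $C>0$ such that, for all $\mu,\mu'$ near $\bar\mu$,*
$$\|d\eta^\mu-d\eta^{\mu'}\|_{KR}\le C\|\mu-\mu'\|^{1/(q-1)},\tag{4.1}$$
$$\|u^\mu-u^{\mu'}\|_{1,1}+\|\eta^{q,\mu}-\eta^{q,\mu'}\|_{1,1}\le C\|\mu-\mu'\|.\tag{4.2}$$
*More generally, for $1\le j\le q-1$ and $1\le s\le\infty$,*
$$\|\eta^{j,\mu}-\eta^{j,\mu'}\|_s\le C\|\mu-\mu'\|^{(j-1+1/s)/(q-1)}.\tag{4.3}$$

These estimates cannot be improved, even for a single constraint.

**Theorem 4.2.** *For every $q\ge2$ there is a strictly convex linear-quadratic problem satisfying (A0)–(A4), with $r=m=1$ and $\mu\in\mathbb R^{2q}$, for which the following holds. In every neighborhood of $\bar\mu$, none of the exponents in (4.1) and (4.3) can be increased, and $\mu\mapsto u^\mu$ is not Lipschitz continuous in $W^{1,s}$ for any $s>1$.*

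A moving atom makes the multiplier discontinuous in total variation. For smooth data, atoms are the only obstruction.

**Theorem 4.3.** *Assume (A0)–(A4), and let the data be $C^\infty$. As $\mu\to\bar\mu$, the absolutely continuous part of $d\eta^\mu$ converges to that of $d\bar\eta$ in total variation. Moreover, $|d\eta^\mu-d\bar\eta|(K)\to0$ for every compact set $K\subset[0,T]$ containing no atom of $d\bar\eta$.*

## 5 Estimates for a model problem

This section does not refer to the control problem. A *monotone pair* on a compact interval $\Delta$ consists of $\mathbb R^r$-valued functions $x\in W^{q+1,\infty}$ and $\xi\in W^{1,\infty}$ such that $\lambda:=(-1)^qD^q\xi$ is a finite measure in the interior of $\Delta$, and
$$x_i\lambda_i\ge0,\qquad i=1,\dots,r.$$
Let $M$ be a constant symmetric matrix with eigenvalues in $[1/\Lambda,\Lambda]$. Put $A:=M^{-1}$ and $|c|_A^2:=c\cdot Ac$, and define
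$$w:=x^{(q)},\qquad\rho:=w+M\xi,\qquad S(\Delta):=\max_\Delta|w|,\qquad V(\Delta):=\operatorname{Var}(\rho;\Delta).$$
Unless stated otherwise, constants depend only on $q,r,\Lambda$.

**Theorem 5.1.** *Every monotone pair satisfies $\operatorname{Var}(\xi;\Delta)\le C\,(S(\Delta)+V(\Delta))$.*

We shall use the following observations.

- The setting is invariant under affine changes of time, with the corresponding rescaling of $x$ and $\xi$.
- Adding a constant to $\xi$, we can make $\rho$ vanish at any given point.
- Deleting the $i$-th component, and the $i$-th row and column of $M$, leaves a monotone pair. Its residual $\rho$ has variation at most $V+C\operatorname{Var}(\xi_i)$.

For $\zeta\in W^{q,\infty}$ with compact support in the interior of $\Delta$, we have
$$\int\zeta\cdot d\lambda=\int\zeta^{(q)}\cdot\xi=-\int\zeta^{(q)}\cdot Aw-\int\zeta^{(q-1)}\cdot A\dot\rho .\tag{5.1}$$

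Zeros are counted with multiplicity, up to $q$. An interval is *complete* if every $x_i$ has a zero in it, and *saturated* if every $x_i$ has at least $q$ zeros in it.

### 5.1 A pointwise estimate

**Lemma 5.2.** *Suppose that $x_i$ has fewer than $q$ zeros in the interior of $\Delta$. Then $\operatorname{Var}(\xi_i;\Delta)\le q^2\operatorname{osc}(\xi_i;\Delta)$. If $\Delta=B_R$, then also $\max_{B_{R/2}}|\xi_i|\le C\operatorname{avg}_{B_R}|\xi_i|$.*

*Proof.* The zeros cut $\Delta$ into at most $q$ intervals. Inside each of them $D^q\xi_i$ has a sign, so $\xi_i$ has at most $q$ pieces of monotonicity there. This proves the first claim.

For the second, let $R=1$. Let $t_1,\dots,t_k$ be the zeros, and let $P:=\pm\prod(t-t_l)$ have the sign of $x_i$. Then $P\lambda_i\ge0$. Testing $\lambda_i$ with $P$ times a cutoff gives
$$\int_{B_{3/4}}|P|\,d|\lambda_i|\le C\|\xi_i\|_1 .$$
Fix $t\in B_{1/2}$. Let $\kappa(s):=(s-t)_+^{q-1}/(q-1)!$, and let $\pi$ be its Hermite interpolant at the points $t_l$. Since $k\le q-1$, the divided differences of $\kappa$ of order at most $k$ are bounded. So $\pi$ has bounded coefficients, and $|\kappa-\pi|\le C|P|$.

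Take a cutoff $\chi$ supported in $B_{3/4}$ and equal to $1$ near $B_{1/2}$. Then $D^q(\chi(\kappa-\pi))$ is the Dirac mass at $t$ plus a uniformly bounded function. Therefore
$$|\xi_i(t)|\le\Big|\int\chi(\kappa-\pi)\,d\lambda_i\Big|+C\|\xi_i\|_1\le C\|\xi_i\|_1.\qquad\square$$

Suppose now that $B_R\subset\Delta$ is saturated. By Rolle's theorem,
$$|x^{(j)}(t)|\le CS\,(R+|t|)^{q-j}\quad\text{on }\Delta,\qquad 0\le j\le q.\tag{5.2}$$
A *right cutoff interval* is an interval $[b,b']\subset\Delta$, with $R\le b<b'\le2b$, which is saturated or satisfies $b'=2b$. In either case $|x^{(j)}|\le CS(b'-b)^{q-j}$ on it. Its *cost* is $\gamma_+:=b^{-1}\int_b^{b'}|w|$. Left cutoff intervals $[-a',-a]$ and their costs $\gamma_-$ are defined by reflection.

**Lemma 5.3.** *If $B_R$ is saturated, then for any left and right cutoff intervals,*
$$\operatorname{avg}_{B_R}|w|^2\le CS(\Delta)\,\big(\gamma_-+\gamma_++V(\Delta)\big).$$

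*Proof.* Let $R=1$. Fix a smooth even convex function $\psi\ge0$ equal to $|t|$ outside $B_1$. For a small $\delta>0$, put
$$\omega:=1+\delta\psi,\qquad h:=x/\omega,\qquad k:=h^{(q-1)}.$$
Leibniz's rule gives
$$w=\omega\dot k+q\dot\omega k+\sum_{j=2}^q\tbinom qj\omega^{(j)}h^{(q-j)}.$$
Each $h_i$ has $q$ zeros in $B_1$. Hence $\max_{B_1}|h^{(j)}|\le C\|\dot k\|_{L^2(B_1)}$ for $j<q$, with $C$ independent of $\delta$. The derivatives $\omega^{(j)}$, $j\ge2$, are $O(\delta)$ and vanish outside $B_1$. An integration by parts gives
$$\int_{-a}^b\dot k\cdot Aw\ \ge\ \int_{-a}^b\omega|\dot k|_A^2+\frac q2\Big[\dot\omega|k|_A^2\Big]_{-a}^b-C\delta\int_{B_1}|\dot k|^2 .$$
The bracket is nonnegative. Fixing $\delta$ small, we see that the right side is at least $c\int_{B_1}|\dot k|^2$, and hence at least $c'\int_{B_1}|w|^2$.

Let $\chi\ge0$ be a cutoff equal to $1$ on $[-a,b]$ and supported in $(-a',b')$, with derivatives scaled to the two cutoff intervals. Then $|(\chi h)^{(q-1)}|\le CS$ everywhere. Moreover $|(\chi h)^{(q)}|\le CS/b$ on $[b,b']$, and similarly on the left. Since $\int\chi h\cdot d\lambda\ge0$, formula (5.1) gives $\int_{-a}^b\dot k\cdot Aw\le CS(\gamma_-+\gamma_++V)$. □

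**Lemma 5.4.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that every monotone pair on $B_R$ satisfies*
$$|w(0)|\le\varepsilon S(B_R)+C_\varepsilon E,\qquad E:=\operatorname{avg}_{B_R}|w|+V(B_R).$$

*Proof.* We use induction on $r$, the case $r=0$ being void. Normalize $\rho(0)=0$.

*Case 1: $B_{R/2}$ is not saturated.* By Lemma 5.2, some component satisfies
$$\max_{B_{R/4}}|\xi_i|+\operatorname{Var}(\xi_i;B_{R/4})\le CE .$$
Delete it. The induction hypothesis on $B_{R/4}$ bounds $w_j(0)$ for $j\ne i$. The $i$-th row of $Aw(0)=-\xi(0)$ then bounds $w_i(0)$, and the claim follows after rescaling $\varepsilon$.

*Case 2: $B_{R/2}$ is saturated.* Let $R_0$ be the infimum of the radii $R'$ for which $B_{R'}$ is saturated. For any such $R'\le R/2$, Lemma 5.3 with the cutoff intervals $\pm[R/2,R]$ gives $\operatorname{avg}_{B_{R'}}|w|^2\le CSE$. Let $R'$ tend to $R_0$.

If $R_0=0$, we obtain $|w(0)|^2\le CSE$. If $R_0>0$, Case 1 applies on $B_{R_0}$ and gives
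$$|w(0)|\le\varepsilon S+C_\varepsilon\big((SE)^{1/2}+V\big).$$
In both cases Young's inequality completes the proof. □

### 5.2 Decay across complete intervals

The weight in Lemma 5.3 gives boundedness but no decay. Indeed, $x=ct^q$ with $\xi$ constant is a monotone pair with $V=0$. The next lemma excludes a slow drift among such profiles when all the components keep vanishing.

**Lemma 5.5.** *Given $\theta,C_0>0$, there are $N_0$ and $\delta>0$ with the following property. Consider a monotone pair on $[a,b]\subset(0,\infty)$ with $V\le\delta$ and $|x^{(j)}|\le C_0t^{q-j}$ for $0\le j\le q$. Suppose that $[a,b]$ contains $N_0$ disjoint complete intervals $[\alpha,\beta]$ with $\beta\ge(1+\theta)\alpha$. Then $\operatorname{avg}_{[s,2s]}|w|\le\theta$ for some $[s,2s]\subset[a,b]$.*

*Proof.* Normalize $|\rho|\le V$. Put $h:=x/t$ and $k:=h^{(q-1)}$. Then $k$ is bounded and $w=t\dot k+qk$.

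For $2s\le s'$ and $[s,2s']\subset[a,b]$, let $\chi$ be a cutoff supported in $(s,2s')$ and equal to $1$ on $[2s,s']$. Its two transitions are dilates of fixed profiles. By (5.1),
$$\int\chi h\cdot d\lambda+\int_{2s}^{s'}t|\dot k|_A^2=-\frac q2\Big[|k|_A^2\Big]_{2s}^{s'}-\int_{[s,2s]\cup[s',2s']}(\chi h)^{(q)}\cdot Aw+O(V).\tag{5.3}$$
The right side is bounded. So the nonnegative measure $\mathcal D:=h\cdot\lambda+t|\dot k|_A^2dt$ has bounded mass on $[2a,b/2]$.

Suppose that the lemma fails for a sequence of pairs with $N_{0,n}\to\infty$ and $V_n\to0$. We may assume that the matrices $A_n$ converge to some $A$. Arrange the complete intervals in about $\sqrt{N_{0,n}}$ consecutive groups of equal size, and discard the first and last groups. Choose the remaining group whose convex hull has least $\mathcal D_n$-mass, and take its middle interval. This gives a complete interval $[\alpha_n,\beta_n]$ and numbers $L_n\to\infty$ such that
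$$\mathcal D_n([\alpha_n/L_n,\,L_n\beta_n])\to0 .\tag{5.4}$$

*Step 1: Local profiles.* Let $s_n\in[\alpha_n,\beta_n]$ and suppose that $k_n(s_n)\to c$. By (5.4), $k_n(s_n\cdot)\to c$ locally uniformly on $(0,\infty)$. Also, $w_n(s_n\cdot)\to qc$ and $\xi_n(s_n\cdot)\to-qAc$ in $L^2_{\rm loc}$.

Any locally uniform limit $X$ of $s_n^{-q}x_n(s_n\cdot)$ satisfies $X^{(q)}=qc$ and $|X|\le C_0t^q$. Hence $X=ct^q/(q-1)!$. As the sequence $s_n$ was arbitrary, it follows that
$$\max_{[\alpha_n,\beta_n]}\big|(q-1)!\,t^{1-q}h_n-k_n\big|\to0.\tag{5.5}$$

*Step 2: The profile vanishes.* We may assume that $k_n(\beta_n)\to c$. Since the conclusion fails on $[\beta_n,2\beta_n]$, we have $c\neq0$. Put $\mathcal B:=\{i:c_i\ne0\}$ and $\theta_0:=\frac12\min_{\mathcal B}|c_i|$.

By completeness and (5.5), each component of $k_n$ is $o(1)$ somewhere in $[\alpha_n,\beta_n]$. So there is a largest $s_n$ in this interval with $|k_n(s_n)-c|=\theta_0$. We may assume that $k_n(s_n)\to c'$, where $c'\ne c$. By Step 1, $\beta_n/s_n\to\infty$.

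Apply (5.3) with $s=s_n$ and $s'=\beta_n/2$. The left side tends to zero. The integrals of $(\chi h_n)^{(q)}$ over the two transitions are $k_n(2s_n)$ and $-k_n(\beta_n/2)$. By Step 1, the right side therefore tends to $\frac q2(|c|_A^2-|c'|_A^2)$. Thus $|c|_A=|c'|_A$.

For $i\in\mathcal B$ and large $n$, (5.5) bounds $t^{1-q}|h_{n,i}|$ away from zero on $[s_n,\beta_n]$. Hence $\int\chi t^{q-1}d|\lambda_{n,i}|\to0$ by (5.4). On the other hand, Step 1 gives
$$\int\chi\,\frac{t^{q-1}}{(q-1)!}\,d\lambda_{n,i}=\int\Big(\chi\,\frac{t^{q-1}}{(q-1)!}\Big)^{(q)}\xi_{n,i}\ \longrightarrow\ q\,\big(A(c-c')\big)_i .$$
So $(A(c-c'))_i=0$ whenever $c_i\ne0$, and therefore $c\cdot A(c-c')=0$. Together with $|c|_A=|c'|_A$, this gives $|c-c'|_A=0$, a contradiction. □

**Lemma 5.6.** *There are $N$ and $C$ such that, if $\Delta$ contains $N$ disjoint complete intervals on each side of $t_0$, then*
$$|w(t_0)|\le\tfrac12S(\Delta)+CV(\Delta).$$

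*Proof.* Let $t_0=0$ and $S=1$. It suffices to show that $|w(0)|\le\frac12$ when $V$ is below a fixed threshold. Let $\theta\in(0,1)$, take $N_0$ and $\delta$ from Lemma 5.5 with $C_0$ supplied by (5.2), and set $N:=q(N_0+1)$.

Let $R$ be the least radius such that $B_R$ contains the first $q$ of the given intervals on one of the two sides. Then $R>0$, and $B_R\subset\Delta$ is saturated. On each side, at least $qN_0$ of the intervals lie outside $B_R$.

On the right, arrange these in consecutive groups of $q$. The convex hulls $[\alpha,\beta]$ of the groups are saturated. If one of them satisfies $\beta\le(1+\theta)\alpha$, it is a cutoff interval of cost at most $\theta$. Otherwise Lemma 5.5 provides a cutoff interval of cost at most $\theta$, as soon as $V\le\delta$. The same holds on the left.

For $V\le\min(\delta,\theta)$, Lemma 5.3 gives $\operatorname{avg}_{B_R}|w|^2\le C\theta$. Lemma 5.4 with $\varepsilon=\frac14$ then gives $|w(0)|\le\frac14+C\sqrt\theta$. It remains to choose $\theta$ small. □

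*Proof of Theorem 5.1.* We use induction on $r$. Suppose first that some $x_i$ has no zero in the interior of a subinterval $\Delta'$. Lemma 5.2 bounds the variation of $\xi_i$ there. Deleting this component and applying the induction hypothesis, we obtain
$$\operatorname{Var}(\xi;\Delta')\le C\,(S(\Delta')+V(\Delta')).\tag{5.6}$$

Almost everywhere on $Z:=\{x=0\}$ we have $\dot w=0$, and so $|\dot\xi|\le C|\dot\rho|$. It is therefore enough to bound $\int_K|\dot\xi|$ uniformly over the compact sets $K\subset\Delta\setminus Z$.

Put $a_1:=\min K$. Let $b_j$ be the first time at which $[a_j,b_j]$ is complete, or the right end of $\Delta$ if there is no such time. If $K$ has points beyond $b_j$, put $a_{j+1}:=\min(K\cap[b_j,\infty))$, and otherwise stop. Since $|x|$ is bounded below on $K$, the complete intervals $[a_j,b_j]$ have lengths bounded below. So the process stops at some index $n$. The intervals $[a_j,b_j]$ cover $K$, and (5.6) applies to each of them.

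Let $\Delta_j:=[a_j,a_{j+1}]$ for $j<n$ and $\Delta_n:=[a_n,b_n]$, and put $S_j:=S(\Delta_j)$. The intervals $\Delta_j$ with $j<n$ are complete, and those with indices of equal parity are disjoint. Let $L:=2N$. For $L<j<n-L$, Lemma 5.6 gives
$$S_j\le\tfrac12\max_{|l-j|\le L}S_l+e_j,\qquad e_j:=C\sum_{|l-j|\le L}V(\Delta_l).$$
For the at most $2L+1$ remaining indices, the same inequality holds with $e_j:=S(\Delta)$. Iterating, we get $S_j\le\sum_{k\ge0}2^{-k}\max_{|l-j|\le kL}e_l$. Consequently
$$\sum_jS_j\le\sum_{k\ge0}2^{-k}(2kL+1)\sum_le_l\le C\,(S(\Delta)+V(\Delta)).$$
Summing (5.6) over the intervals $[a_j,b_j]$ completes the proof. □

## 6 Proof of Theorem 4.1

Let $\tau:=\|\mu-\mu'\|\le1$, and write $Y:=(y,p)$. A prime refers to the parameter $\mu'$. By Proposition 3.1, the functions $Y$ and $\eta^q$ are uniformly Lipschitz in time and uniformly close to their reference values. By (3.2) and Gronwall's lemma, $\|Y-Y'\|_{1,1}\le C\tau$.

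*Step 1: The difference is a monotone pair.* By (A3), the equation $\tilde H_u=0$ can be solved along the reference trajectory as $u=\Upsilon(Y,\eta^q,\mu)$. The function $\Upsilon$ is of class $C^{1,1}$. Its branch is selected locally in time by the continuous function $\bar u$.

Put $\Gamma(Y,e,\mu):=g^{(q)}(\Upsilon(Y,e,\mu),y)$. Then $\Gamma$ is $C^{1,1}$, and
$$-\Gamma_e=g_u^{(q)}\tilde H_{uu}^{-1}(g_u^{(q)})^\top .$$
This matrix is symmetric and positive semidefinite. By (A2), its block indexed by the active constraints is positive definite.

Let $x:=G^\mu(u)-G^{\mu'}(u')$ and $\xi:=\eta^q-\eta'^q$, so that $\lambda=d\eta-d\eta'$. Complementarity gives
$$x_i\lambda_i=-G_i^\mu(u)\,d\eta_i'-G_i^{\mu'}(u')\,d\eta_i\ge0 .$$
Moreover $x^{(q)}+M(t)\xi=\rho$, where
$$M:=-\int_0^1\Gamma_e(Y,\eta'^q+\theta\xi,\mu)\,d\theta,\qquad\rho:=\Gamma(Y,\eta'^q,\mu)-\Gamma(Y',\eta'^q,\mu').$$
The matrix $M$ is uniformly Lipschitz in time. The mean value formula expresses $\rho$ linearly in $(Y-Y',\mu-\mu')$, with coefficients uniformly Lipschitz in time. Hence $\|\rho\|_{1,1}\le C\tau$.

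Extend these functions to $[-1,T+1]$: define $\xi$ by (2.1), extend $M$ and $\rho$ by constants, and obtain $x$ from the equation. Since $\lambda=0$ outside $[0,T]$, this is a monotone pair, and a possible atom at $T$ is now interior. The function $\xi$ vanishes after $T$ and is a polynomial of degree less than $q$ before $a$. By (3.2),
$$\|\xi\|_{L^1(-1,T+1)}\le C\tau,\qquad |\xi|\le C\tau\ \text{ outside }[0,T].\tag{6.1}$$

*Step 2: Local estimates.* By compactness, there is $R_0\in(0,1)$ such that each interval $B_{R_0}(t_0)$, $t_0\in[0,T]$, has an index set $I$ with two properties. On this interval, $\lambda_i=0$ for $i\notin I$, and the block $M_{II}$ is uniformly positive definite.

For $i\notin I$, subtract from $x_i$ a $q$-fold primitive of $\xi_i$, and add $1$ to $M_{ii}$. The pair remains monotone, $\rho$ is unchanged, and $M$ becomes uniformly positive definite.

Let $X:=\max_{[-1,T+1]}|\xi|$ and $B:=B_R(t_0)$ with $R\le R_0$. We apply section 5 with the constant matrix $M(t_0)$, for which the residual is $\rho+(M(t_0)-M)\xi$. We have
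$$S(B)\le C(X+\tau),\qquad V(B)\le C\tau+CR\,\big(X+\operatorname{Var}(\xi;B)\big).$$
After reducing $R_0$, Theorem 5.1 gives
$$\operatorname{Var}(\xi;B)\le C(X+\tau).\tag{6.2}$$
Hence $V(B)\le C(\tau+RX)$. By Lemma 5.4 and (6.1),
$$|\xi(t_0)|\le C\varepsilon X+C_\varepsilon(RX+\tau/R).$$
Choose first $\varepsilon$ and then $R$ so that the coefficient of $X$ is at most $\frac12$. Taking the maximum over $t_0$ and using (6.1), we get $X\le C\tau$. Summing (6.2) over a fixed finite cover gives $\|\xi\|_{1,1}\le C\tau$. The mean value formula for $\Upsilon$ now gives (4.2).

*Step 3: Interpolation.* Put $\xi^j:=\eta^j-\eta'^j$. On $(-1,T+1)$ we have $\|\xi^{q-1}\|_1\le C\tau$, while $D^{q-1}\xi^{q-1}=\pm\lambda$ has bounded mass. The interpolation inequality in $L^1$ for intermediate derivatives gives
$$\|\xi^j\|_1\le C\big(h^{j+1-q}\tau+h^j\big),\qquad 0<h\le1,\quad1\le j\le q-1 .$$
With $h=\tau^{1/(q-1)}$, this is (4.3) for $s=1$.

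For $s=\infty$, use the mass bound when $j=1$, and the inequality $\|\xi^j\|_\infty\le\|\xi^{j-1}\|_1$ when $j\ge2$. Hölder's inequality gives the other values of $s$. Finally, (4.1) follows from (2.2). □

## 7 Proof of Theorem 4.2

We construct two clusters of atoms whose first moments agree. The same device gives lower bounds in the estimation of finite mixtures [9]. Here the clusters must also be multipliers of nearby problems.

On the time interval $[-1,1]$, with $\mu=(a,b)\in\mathbb R^{2q}$, consider
$$\min\ \frac12\int_{-1}^1u^2dt+\sum_{j<q}b_jx^{(j)}(1),\qquad x^{(q)}=u,\quad x^{(j)}(-1)=a_j\ \ (0\le j<q),\quad x\ge0 .$$
Stationarity reads
$$u=\eta^q-\sum_{j<q}b_j\frac{(1-t)^{q-1-j}}{(q-1-j)!}.\tag{7.1}$$
Put $\kappa(t,s):=(-1)^q(s-t)_+^{2q-1}/(2q-1)!$. Let $\pi$ be a polynomial of degree at most $2q-1$, let $d\eta\ge0$, and set
$$x=\pi+\int\kappa(\cdot,s)\,d\eta(s).$$
If $x\ge0$ and $x$ vanishes on $\operatorname{supp}(d\eta)$, then $x$ is the solution for some $\mu$, with multiplier $d\eta$. This $\mu$ is a fixed linear function of the coefficients of $\pi$ and of the moments of $d\eta$ of order at most $2q-1$.

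Let $d:=q-1$. We define $\bar\mu$ by $\pi=t^{2d}$ and an atom of mass $\frac14$ at $0$. Then $\bar x\ge t^{2d}/2$, and (A0)–(A4) hold with $\mathcal Q(v)=\|v\|_2^2$.

*Step 1: Two configurations.* Take monic polynomials $P_0$ and $P_1=P_0+c$, with $c\ne0$, each having $d$ simple roots in $(-1,1)$. Place the mass $1/(4d)$ at each root. By Newton's identities, the two resulting measures have the same moments $m_0,\dots,m_{d-1}$.

Given nodes $\tau_1<\dots<\tau_d$ and weights $\nu_l$, put
$$W:=\prod_l(t-\tau_l),\qquad F:=\sum_l\nu_l\,\kappa(\cdot,\tau_l).$$
Let $\Pi$ be the polynomial of degree less than $2d$ that matches $F$ and $\dot F$ at the nodes. It depends smoothly on the nodes and weights. For $P\in\{P_0,P_1\}$ and small $\delta>0$, we solve
$$\deg\big(W^2-\delta\Pi-P^2\big)\le d-1,\qquad\sum_l\nu_l\tau_l^j=m_j\quad(0\le j<d).\tag{7.2}$$

These are $2d$ equations in $2d$ unknowns. At $\delta=0$ they are solved by the roots of $P$ with equal weights, and the Jacobian there is block triangular. Its first diagonal block is invertible, because $\deg(PQ)\le d-1$ forces the polynomial $Q$ to vanish. The second is a Vandermonde matrix. The implicit function theorem therefore gives solutions with positive weights.

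*Step 2: They are optimal.* Define
$$x(t):=\delta^{2d}\big(W^2+\delta(F-\Pi)\big)(t/\delta).$$
This function has the form above. Its polynomial part is $\pi(t)=\delta^{2d}(W^2-\delta\Pi)(t/\delta)$, and $d\eta$ has the masses $\nu_l$ at the points $\delta\tau_l$.

We have $|F^{(2d)}(t)|\le(1+|t|)/4$. The remainder formula for Hermite interpolation then gives $\delta|F-\Pi|\le W^2/2$ for $|t|\le1/\delta$. So $x\ge0$ on $[-1,1]$, and $x$ vanishes at the atoms. We obtain solutions for two parameters $\mu_\delta,\mu_\delta'$, and both tend to $\bar\mu$ as $\delta\to0$.

*Step 3: Comparison.* The polynomial $P_1^2-P_0^2$ has degree $d$. By (7.2), the two polynomials $\pi$ therefore differ by $O(\delta^d)$. The moments of the two multipliers agree up to order $d-1$, and the higher ones differ by $O(\delta^d)$. Hence
$$0<\|\mu_\delta-\mu'_\delta\|\le C\delta^{q-1}.$$

On the other hand, $\delta^{1-j}(\eta^j-\eta'^j)(\delta\,\cdot)$ converges in $L^1(-1,1)$. The limit is nonzero, since $P_0$ and $P_1$ have different roots. By Hölder's inequality on $(-\delta,\delta)$,
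$$\|\eta^j-\eta'^j\|_s\ge c\,\delta^{j-1+1/s}.$$
Together with (2.2), this shows that the exponents in (4.1) and (4.3) are optimal. Finally, (7.1) gives
$$\|\dot u-\dot u'\|_s\ge c\,\delta^{q-2+1/s}-C\delta^{q-1},$$
which is not $O(\delta^{q-1})$ when $s>1$. □

## 8 Proof of Theorem 4.3

We first show that a boundary arc survives a forcing term which is small as a measure. The argument is an energy method of the kind used for compact support properties of higher-order equations [2].

**Lemma 8.1.** *Let $x\in W^{q,\infty}(B_R)$ have nonnegative components, and let $A(t)$ be symmetric with eigenvalues in $[1/\Lambda,\Lambda]$. Let $\nu_0$ be a constant vector with positive components, and let $\sigma$ be a finite vector measure. Suppose that, for every smooth $\chi$ with compact support in $(-R,R)$,*
$$\int(\chi x)^{(q)}\cdot Ax^{(q)}+\int\chi x\cdot(\nu_0\,dt+d\sigma)=0 .\tag{8.1}$$
*There are $\theta,C>0$, depending only on $q,\Lambda,\nu_0$, such that $\max|x|\le\theta(R/2)^{2q}$ implies*
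$$\operatorname{meas}(\{x\ne0\}\cap B_{R/2})\le C|\sigma|(B_R).$$

*Proof.* Suppose first that $R=1$, $\max|x|\le\theta$ and $|\sigma|(B_1)\le\theta$. Let $\chi$ be a cutoff equal to $1$ on $B_{1/2}$, and put $n_j:=\|\chi^jx^{(j)}\|_2$. Using $\chi^{2q}$ in (8.1) gives
$$\int\chi^{2q}|x|+n_q^2\le C\theta^2+Cn_q\sum_{j<q}n_j .$$
Integration by parts gives $n_j^2\le n_{j-1}(n_{j+1}+Cn_j)$ for $0<j<q$. Hence $n_j\le\varepsilon n_q+C_\varepsilon n_0$ for $j<q$.

On $B_{1/2}$ we deduce that $\|x\|_1\le C\theta^2$ and $\|\dot x\|_2\le C\theta$. By interpolation, $\max_{B_{1/2}}|x|\le C\theta^{4/3}$. This is at most $2^{-2q}\theta$ if $\theta$ is small.

In the general case, let $t\in B_{R/2}$ satisfy $|\sigma|(B_s(t))\le\theta s$ for all $s\le R/2$. Rescaling the above and iterating gives $\max_{B_s(t)}|x|\le\theta s^{2q}$ for $s=2^{-k}R$, $k\ge1$. So $x(t)=0$. By the weak-type maximal inequality, the other points of $B_{R/2}$ form a set of measure at most $C|\sigma|(B_R)/\theta$. □

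*Proof of Theorem 4.3. Step 1: Two preliminary facts.* The function $Y$ solves a smooth differential equation driven by $\eta^q$. So, for any smooth $\Phi$,
$$(-1)^qD^q\,\Phi(Y,\eta^q,\mu)=\Phi_e\,d\eta+\varphi\,dt,\tag{8.2}$$
where $\varphi$ is a smooth function of $(Y,\eta^1,\dots,\eta^q,\mu)$. It is uniformly bounded, and by (4.3) it converges in $L^1$ as $\mu\to\bar\mu$.

Next, if $k\ge2$ and $D^k\psi$ is a measure, then its nonatomic part vanishes on $\{\psi=0\}$. Indeed, $\psi^{(k-1)}$ has bounded variation, and it vanishes at each accumulation point of this set at which it is continuous. The nonatomic part of the derivative of a BV function does not charge a level set [1, Prop. 3.92 and Rem. 3.93]. We refer to this fact as *locality*.

Apply locality to $G_I^\mu(u^\mu)$, with $k=2q$, on the set where the active constraints are exactly those of $I$. By (8.2) with $\Phi=\Gamma_I$ and the invertibility of $(\Gamma_e)_{II}$, the nonatomic part of $d\eta^\mu$ has the form $\nu^\mu dt$, with $\nu^\mu$ uniformly bounded.

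*Step 2: A local estimate.* We claim that, for a.a. $t_0$,
$$\limsup_{\mu\to\bar\mu}\int_{B_{R/2}(t_0)}|\nu^\mu-\bar\nu|=o(R)\quad\text{as }R\to0 .\tag{8.3}$$
Let $P:=\{i:\bar\nu_i(t_0)>0\}$, and let $P^c$ be its complement. Let $E$ be the set of times at which exactly the components of $\bar\nu$ in $P$ are positive. We may assume that $t_0\in(0,T)$ is a Lebesgue point of $\bar\nu$ and a density point of $E$, and that the atomic part of $d\bar\eta$ has density zero at $t_0$. Weak-* convergence gives
$$\limsup_{\mu\to\bar\mu}d\eta^\mu_{P^c}(B_R(t_0))=o(R).\tag{8.4}$$
This settles the components in $P^c$.

Suppose that $P\ne\emptyset$, and put $x:=-G_P^\mu(u^\mu)\ge0$. The reference function $\bar x$ vanishes a.e. on $E$. By (8.2) and locality, $|D^{2q}\bar x|(B_R(t_0))=o(R)$. Since $\bar x$ has infinitely many zeros in $B_R(t_0)$, Rolle's theorem gives
$$\max_{B_R(t_0)}|\bar x|=o(R^{2q}).\tag{8.5}$$

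At the reference point and time $t_0$, we have $\Gamma_P=0$ and $(\Gamma_e)_{PP}$ is invertible. So we can solve $\Gamma_P=0$ locally as $e_P=\Phi(Y,e_{P^c},\mu)$. Let $F:=\Phi(Y,\eta^q_{P^c},\mu)$. By the mean value formula,
$$\eta_P^q=F+A(t)x^{(q)},$$
with $A$ symmetric, bounded and uniformly positive definite.

Put $\nu_0:=\bar\nu_P(t_0)$. By (8.2),
$$(-1)^qD^qF=\nu_0\,dt+\sigma,\qquad\sigma:=\Phi_{e_{P^c}}d\eta_{P^c}+(\varphi-\nu_0)\,dt .$$
Since $x\cdot d\eta_P=0$, equation (8.1) holds.

On $\{x=0\}$ we have $\eta^q_P=F$ outside a countable set. By locality, $\nu_P^\mu-\nu_0$ equals the density of $\sigma$ a.e. there. In particular, $\bar\varphi=\bar\nu_P$ a.e. on $E$ near $t_0$, so that $\int_{B_R(t_0)}|\bar\varphi-\nu_0|=o(R)$. With (8.4), we obtain
$$\limsup_{\mu\to\bar\mu}|\sigma|(B_R(t_0))=o(R).$$

By (8.5) and uniform convergence, Lemma 8.1 applies for small $R$ and then for $\mu$ close enough to $\bar\mu$. On the exceptional set $\{x\neq0\}$ we use the uniform bound on $\nu^\mu$. This gives
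$$\int_{B_{R/2}(t_0)}|\nu_P^\mu-\nu_0|\le C|\sigma|(B_R(t_0)),$$
and (8.3) follows.

*Step 3: Conclusion.* Consider any weak-* limit in $L^\infty$ of $|\nu^{\mu_n}-\bar\nu|$, where $\mu_n\to\bar\mu$. By (8.3), it vanishes almost everywhere. Hence $\nu^\mu\to\bar\nu$ in $L^1$.

The atomic parts, which are nonnegative, therefore converge weakly-* to the atomic part of $d\bar\eta$. If the latter does not charge the compact set $K$, their masses on $K$ tend to zero. □

## 9 Conclusion and Remarks

Under (A0)–(A4), Lipschitz stability of the multiplier holds in $L^1$ after $q-1$ integrations, and section 7 shows that fewer integrations do not suffice in general. For $q=2$, the single primitive $\eta^1$, known from [10] to converge in $L^1$, is Lipschitz continuous in that norm.

The common order of the constraints is used in an essential way, since the same dilation acts on all the components in section 5. We make no claim for constraints of different orders, or for problems with additional control constraints.

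The optimal exponents concern pairs of parameters which both vary near $\bar\mu$. When one of them is fixed at $\bar\mu$, better exponents may hold for particular problems. Theorem 4.3 is qualitative, and the best rate for the absolutely continuous part remains to be determined.
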